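# Depth Defeats Penalization: Sharp Rates and a Critical Depth in Deep Variation-Norm ReLU Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a layer-sum variation budget be replaced by a penalty without statistical loss? We show that it cannot once there are three blocks. Consider univariate Gaussian regression with compositions of $L\ge3$ ReLU blocks of width $w$, and targets of cost at most $L$. Constrained least squares has in-sample risk $O(n^{-4/5})$ at every depth and width. For optimally tuned penalized least squares, the worst-case risk is of order $n^{-2/L}$ when $Lw\ge\sqrt n$, and of order $\min\{1,L^2w^2/n\}$ when $L\ge\log n$, with universal constants. For wide networks of fixed depth the rate $n^{-2/L}$ also holds for prediction, and from six blocks on, every nonzero target is estimated more slowly than $n^{-4/5}$. When $Lw\gg\sqrt n$, a fixed nonconstant target has the sharp critical depth $2\log n/\log(1+\sigma^2/\operatorname{Var}f^\star)$. Below it, a suitable penalty is consistent. Above it, every minimizer at every penalty level is asymptotically either a constant or an interpolant of the noise.

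## 1 Introduction

A measure of complexity can enter least squares as a constraint or as a penalty. When the measure is convex, Lagrangian duality makes the two essentially interchangeable. The theory of deep variation spaces uses both forms. The variational problem of Parhi and Nowak (2022) adds the sum of the layer costs to the training loss, as weight decay does. The minimax theory of Ganguli and Constantinescu (2026) and of Jiang, Gao and Cai (2026), cited below as JGC, bounds that sum by a budget. But the layer-sum cost is not a convex functional of the composed function.

We work with the objects of JGC. The cost $\mathfrak V(f)$ is the least total variation cost of a representation of $f$ by $L$ blocks of width $w$. The class $\mathcal C_{L,w}(A,B)$ consists of the functions with $\mathfrak V(f)\le A$ and $\|f\|_\infty\le B$. Our question is:

> *Does least squares penalized by $\mathfrak V$ attain the rates of the budget-constrained class? If not, how much do depth and width cost it?*

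JGC prove that the derivative of $f$ has variation at most $2(\mathfrak V(f)/L)^L$. At budget $A=L$ the minimax risk is therefore $O(n^{-4/5})$ for every architecture. They also show that, in deep networks, a budget larger by only a constant factor has risk quadratic in depth. The first fact suggests that the cost is an effective regularizer. The second suggests that a penalty may be unable to keep the estimator within budget. Neither describes the penalized minimizers.

**Our contributions.** We bound the error along the entire regularization path, so our lower bounds apply to cross-validation and even to an oracle that knows the target.

First, we determine the risk of the best tuning. Put $M=\min\{n,L^2w^2\}$. For $L\ge3$ and $M\ge n^{1/5}$, the in-sample risk over $\mathcal C_{L,w}(L,1)$ is
$$
(M/n)^{1-5/(2L)}\,n^{-2/L}.
$$
This holds up to universal constants if $Lw\ge\sqrt n$ or $L\ge\log n$, and up to a logarithm otherwise (Theorems 3.1 and 3.2, which also treat other budgets). For wide networks the rate is $n^{-2/L}$. Already at $L=3$ this is slower than the rate $n^{-3/4}$ of linear smoothers on second-variation balls (Donoho and Johnstone, 1998). For deep networks it is $\min\{1,L^2w^2/n\}$. The penalized estimator thus pays a price quadratic in depth on a class whose minimax risk has a depth-free bound.

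Second, for wide networks of fixed depth, the path skips all costs between a constant and order $n^{2/L}$ (Theorem 3.4). This gap transfers the rate to the prediction error. It also shows that the loss is not confined to a worst case: for $L\ge5$ no nonzero target is estimated faster than $n^{-4/L}$, and a straight line is estimated at exactly that rate.

Third, we locate the depth at which penalization stops being consistent, including the leading constant (Theorem 3.6). At that depth the best in-sample error on the path jumps from $0$ to $\min\{\operatorname{Var}f^\star,\sigma^2\}$. The same transition occurs for ordinary weight decay (Corollary 3.7).

**Main proof ideas.** A network of cost $a$ can lower the training loss by at most about $(a/L)^{2L/5}n^{-4/5}$ through fitting noise, until its capacity runs out. For $L\ge3$ this is convex in $a$, so a linear penalty that prevents overfitting must lie above the chord to the saturation point. We locate that point with a lookup network that stores order $L^2w^2$ bits. Its product of block costs exceeds the minimum allowed by the derivative-variation bound by only $C^L$, which is a constant factor in the budget. An exact identity, obtained by rescaling the last block, then shows that minimizers behave like hard thresholding. Any penalty strong enough to exclude the lookup network also erases a suitable sawtooth.

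### 1.1 Related work and scope

Penalization by second-order variation is rate optimal (Mammen and van de Geer, 1997), and Parhi and Nowak (2023) give near-minimax rates for shallow networks. The general theory of van de Geer (2000, Chapter 10) covers powers of this seminorm with exponent above $2/5$. For wide networks the layer-sum cost behaves like the power $1/L$, so that theory stops at $L=2$. The gap in our path is related to the dimension jump at a minimal penalty (Birgé and Massart, 2007). Here the minimal penalty is itself polynomially too large for the target.

The closest precedent for a critical depth is Jacot (2023), who compares the cost of a vector-valued target with that of interpolants and shows that very deep networks underestimate its rank. Our targets are scalar and the competition is with noise. Zhang and Wang (2023) obtain rates that improve with depth for parallel networks, where the concave power is applied to each subnetwork separately. Ongie and Parhi (2026) study the quasi-Banach geometry of deep representation costs, and Nakhleh and Nowak (2026) study a deep cost that is a norm. To our knowledge, no matching bounds were known for the layer-sum penalty.

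The lookup network combines three known devices: storing order $w^2$ values in two layers (see Daubechies et al., 2022), bit extraction (see Bartlett et al., 2019), and the balancing of gains in JGC. What we add is a choice of scales under which the width is paid for in only two blocks. All results concern global minimizers.

## 2 Problem setup

**Regression model.** The design points $T_1,\dots,T_n$ are independent with the uniform law $\mu$ on $[0,2)$. We observe $Y_i=f^\star(T_i)+\xi_i$ with independent $N(0,\sigma^2)$ noise. Except in Section 3.3, $\sigma=1$. We write $\langle g,h\rangle_n=n^{-1}\sum_ig(T_i)h(T_i)$, with norm $\|\cdot\|_n$. For functions, $\|\cdot\|_2$ is the norm of $L^2(\mu)$.

**Blocks and their cost.** With $\rho(x)=\max\{x,0\}$, a block is a map $s(x)=\sum_kv_k\rho(u_k^\top x-b_k)+Sx+c_0$. It has at most $w$ atoms, inputs and outputs, and its cost is
$$
\sum_k\|v_k\|_1\|u_k\|_2+\|s(0)\|_1+\sum_r\|s(e_r)-s(0)\|_1 .
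$$
The last two terms are the anchor terms. The functional $\mathfrak V(f)$ is the infimum of the summed costs over representations $f=s_L\circ\dots\circ s_1$ on $[0,2]$.

For continuous piecewise-affine $g$, let $J(g)=\operatorname{TV}(g';(0,2))+|g'(0+)|+|g'(2-)|$. This is a seminorm, and $\operatorname{Lip}(g)\le J(g)/2$. We use two facts from JGC (Proposition 3.1, Lemmas 4.3 and F.2). If a representation of $f$ has block costs $a_1,\dots,a_L$, then
$$
J(f)\le2\prod_\ell a_\ell,\qquad\text{and hence}\qquad J(f)\le2(\mathfrak V(f)/L)^L, \tag{1}
$$
$$
\operatorname{Lip}(s_\ell)\le a_\ell,\qquad\|s_\ell(x)\|_2\le a_\ell\max\{1,\|x\|_2\}. \tag{2}
$$

**The regularization path.** For $\lambda>0$, let $\mathcal P_\lambda$ be the set of minimizers of
$$
\|Y-g\|_n^2+\lambda\,\mathfrak V(g),
$$
and let $\mathcal P=\bigcup_{\lambda>0}\mathcal P_\lambda$. Minimizers and optimal representations exist. Indeed, at bounded cost, (2) confines all intermediate values and anchor points to a ball. After normalizing $\|u_k\|_2=1$ and truncating the biases at its radius, the parameters range over a compact set. The penalized risk is
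$$
\mathfrak P_n(A)=\inf_{\hat f}\ \sup_{f^\star\in\mathcal C_{L,w}(A,1)}\mathbb E\|\hat f-f^\star\|_n^2,
$$
where the infimum is over estimators taking values in $\mathcal P$.

**Notation.** Put $\kappa=(A/L)^L$, $r(a)=(a/L)^{2L/5}n^{-4/5}$, and
$$
M=\min\{n,L^2w^2\},\qquad A_n=L\Big(\frac{M^{5/2}}{\sqrt n}\Big)^{1/L},\qquad\lambda_n=\frac{M}{nA_n}=\frac1L\Big(\frac Mn\Big)^{1-\frac5{2L}}n^{-2/L}.
$$
Define $A_n^+$ and $\lambda_n^+$ in the same way from $M^+=\min\{n,Lw^2(L+\log n)\}$. For $L\ge3$,
$$
r(a)=\frac Mn\Big(\frac a{A_n}\Big)^{2L/5}\le\lambda_na\qquad(a\le A_n), \tag{3}
$$
and likewise with $M^+$, $A_n^+$, $\lambda_n^+$. The letters $c,C$ denote positive constants whose values vary, and which are universal unless we say otherwise.

## 3 Main results

### 3.1 The risk of the best penalty

**Theorem 3.1 (Upper bound).** *Let $L\ge3$, $n\ge2$ and $\lambda=C_1\lambda_n^+$, with a suitable universal $C_1$. If $\mathfrak V(f^\star)\le A$ and $\kappa^2\ge1/n$, then*
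$$
\mathbb E\sup_{\hat f\in\mathcal P_\lambda}\big[\|\hat f-f^\star\|_n^2+\lambda\mathfrak V(\hat f)\big]\le C\lambda_n^+A .
$$
*Least squares constrained by $\mathfrak V\le A$ has in-sample risk at most $Cr(A)$.*

**Theorem 3.2 (Lower bound for the whole path).** *Let $L\ge3$, and let $w$ and $n$ exceed a universal constant. Suppose $A\le A_n$ and $\lambda_nA\le\kappa^2$. There is $f^\star\in\mathcal C_{L,w}(A,1)$ such that, with probability at least $1/2$,*
$$
\inf_{\hat f\in\mathcal P}\|\hat f-f^\star\|_n^2\ge c\lambda_nA .
$$

The hypotheses on $A$ hold whenever $\min\{L,A_n\}\le A\le A_n$. The two bounds differ by at most a constant times $M^+/M$. In this range the penalized risk is linear in the budget, whereas the constrained bound $r(A)$ is proportional to $A^{2L/5}$.

**Corollary 3.3 (Budget $A=L$).** *Let $L\ge3$, with $w$ and $n$ as in Theorem 3.2.*

(a) *If $Lw\ge\sqrt n$, then $\mathfrak P_n(L)\asymp n^{-2/L}$.*

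(b) *If $L\ge\log n$, then $\mathfrak P_n(L)\asymp\min\{1,L^2w^2/n\}$.*

(c) *If $L$ is fixed and $n^{1/10}\le w\le n^{1/2}$, then $\mathfrak P_n(L)$ equals $w^{2-5/L}n^{-1+1/(2L)}$ up to a factor $O(\log n)$.*

(d) *Along any sequence of architectures, $\mathfrak P_n(L)\to0$ if and only if $\min\{L/\log n,\ Lw/\sqrt n\}\to0$.*

In all four cases the constrained estimator has risk $O(n^{-4/5})$.

### 3.2 Fixed depth: a gap in the path

In this subsection $L\ge3$, $A\ge L$ and $\delta\in(0,1/4)$ are fixed, $n$ is large, and $w\ge n$. Constants may depend on $L,A,\delta$.

**Theorem 3.4 (Gap).** *For each $f^\star\in\mathcal C_{L,w}(A,1)$, with probability at least $1-\delta$, every $\lambda>0$ and $\hat f\in\mathcal P_\lambda$ satisfy one of the following:*

(i) $\mathfrak V(\hat f)\le2A$ *and* $\lambda\ge cn^{-2/L}$;

(ii) $\mathfrak V(\hat f)\ge cn^{2/L}$ *and* $\|\hat f-f^\star\|_2^2\ge c(\log n)^{-5}$.

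Thus each minimizer is either heavily penalized or overfits, and the overfitting is not confined to polynomially thin spikes.

**Corollary 3.5 (Prediction error).**

(a) *For every target in the class, the tuning of Theorem 3.1 gives $\|\hat f-f^\star\|_2^2\le Cn^{-2/L}$ with probability at least $1-\delta$. For some target, $\inf_{\hat f\in\mathcal P}\|\hat f-f^\star\|_2^2\ge cn^{-2/L}$ with probability at least $1/2-\delta$.*

(b) *Let $L\ge5$ and fix any nonzero $f^\star$ in the class. With probability at least $1-\delta$, $\inf_{\hat f\in\mathcal P}\|\hat f-f^\star\|_2^2\ge c_{f^\star}n^{-4/L}$. For $f^\star(t)=t/2$, the tuning of Theorem 3.1 attains this order.*

### 3.3 The critical depth

Fix $\sigma>0$ and a nonconstant continuous $f^\star$ on $[0,2]$. Put
$$
\nu=\operatorname{Var}_\mu f^\star,\qquad\tau_*=\frac2{\log(1+\sigma^2/\nu)} .
$$

**Theorem 3.6 (Critical depth).** *Let $n\to\infty$ with $w\ge20$, $Lw/\sqrt n\to\infty$ and $L/\log n\to\tau\in(0,\infty]$. The following limits hold in probability.*

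(a) *If $\tau<\tau_*$, there is a constant $\Lambda$ such that $\|\hat f-f^\star\|_n+\|\hat f-f^\star\|_2\to0$ uniformly over $\hat f\in\mathcal P_{\Lambda/L}$.*

(b) *If $\tau>\tau_*$, then*
$$
\sup_{\hat f\in\mathcal P}\min\big\{\max\hat f-\min\hat f,\ \|Y-\hat f\|_n\big\}\to0,\qquad\inf_{\hat f\in\mathcal P}\|\hat f-f^\star\|_n^2\to\min\{\nu,\sigma^2\}.
$$

Some condition on $Lw$ is needed in (b), by Corollary 3.3(d).

**Corollary 3.7 (Two variants).** *Let $w\ge n$.*

(a) *Theorem 3.6 holds for the regular design $T_i=2(i-1)/n$. For this design and $\tau>\tau_*$, the prediction error $\inf_{\hat f\in\mathcal P}\|\hat f-f^\star\|_2$ also exceeds a positive constant with probability tending to one.*

(b) *Theorem 3.6 holds, with $2\tau_*$ in place of $\tau_*$, for ordinary ReLU networks with $L$ weight matrices, hidden width $w$, free biases, and the penalty $\lambda\sum_\ell\|W_\ell\|_F^2$.*

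## 4 Proof overview and key lemmas

### 4.1 Minimizers: a thresholding identity

Minimizing the penalized loss is the same as maximizing $G_\lambda(g)=2\langle Y,g\rangle_n-\|g\|_n^2-\lambda\mathfrak V(g)$.

**Lemma 4.1.** *Let $\hat f\in\mathcal P_\lambda$ have an optimal representation with block costs $a_\ell$, and put $a'=\sum_{\ell<L}a_\ell$. Then*
$$
2\langle Y-\hat f,\hat f\rangle_n=\lambda a_L,\qquad\|\hat f\|_n^2=\lambda a'+\max_gG_\lambda(g). \tag{4}
$$

*Proof.* Multiplying the last block by $\theta>0$ multiplies its cost by $\theta$. Hence $\|Y-\theta\hat f\|_n^2+\lambda(a'+\theta a_L)$ is minimal at $\theta=1$. Differentiating gives the first identity. Substituting it into $G_\lambda(\hat f)$ gives the second. ∎

Both terms on the right of the second identity are nonnegative, since $G_\lambda(0)=0$. So $\hat f$ is large whenever some network can profit from the noise. Conversely, a small $\hat f$ has cheap early blocks.

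### 4.2 Lower bounds: fitting the noise

**Lemma 4.2 (Lookup networks).** *For $0<\eta<1/6$ and an integer $q\ge1$ there is $K=K(\eta,q)$ with the following property. Let $N,p\ge1$ be integers such that $20N\le w$, and either $p=1$ or $Kp\le L$. Put $k=N^2p^2$. There are disjoint sets $E_1,\dots,E_k$, each of measure at most $1/k$ and of total measure at least $1-6\eta$, such that the following holds. For any $z_1,\dots,z_k\in2^{-q}\mathbb Z\cap[0,1)$, some $F:[0,2]\to[0,1]$ equals $z_j$ on $E_j$ and satisfies*
$$
\mathfrak V(\theta F+b)\le L(K^pN^4\theta)^{1/L}+|b|\qquad(\theta>0,\ b\in\mathbb R).
$$

By (1), making $k$ oscillations of height $\theta$ costs at least of order $L(k^2\theta)^{1/L}$, so the first term is optimal up to a constant. The packings of JGC have a product of costs of order $w^{2d}$ at coding depth $d$, which would not give sharp rates here.

**Lemma 4.3 (Fitting the noise).**

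(a) *If $w$ and $n$ exceed a universal constant, then with probability at least $0.9$ there is $F$ with*
$$
\|F\|_\infty\le1,\qquad\langle\xi,F\rangle_n\ge c_1\sqrt{M/n},\qquad\mathfrak V(\theta F)\le CA_n\quad(0<\theta\le\sqrt{M/n}).
$$

(b) *For $\epsilon>0$ there is $K_\epsilon$, depending also on $\sigma$ and a bound on $\|f^\star\|_\infty$, with the following property. Suppose $20N\le w$, $N^2p^2\ge K_\epsilon n$, and either $p=1$ or $K_\epsilon p\le L$. Then with probability at least $1-\epsilon$, some $g$ satisfies $\|Y-g\|_n^2\le\epsilon$ and $\mathfrak V(g)\le L(K_\epsilon^pN^4)^{1/L}+K_\epsilon$.*

### 4.3 Upper bounds: oscillation limits the fit

The next lemma is a form of the classical increment bound of Mammen and van de Geer (1997).

**Lemma 4.4.** *For every design there is a random variable $\zeta$ with $\mathbb E\zeta^2\le C\sigma^2$ such that, for all continuous piecewise-affine $g$,*
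$$
|\langle\xi,g\rangle_n|\le\zeta n^{-1/2}\big(\|g\|_n+\|g\|_n^{3/4}J(g)^{1/4}\big), \tag{5}
$$
$$
2\langle\xi,g\rangle_n-\tfrac12\|g\|_n^2\le C(1+\zeta^2)\big(n^{-1}+J(g)^{2/5}n^{-4/5}\big). \tag{6}
$$

Two elementary inequalities pass from the sample to the population.

**Lemma 4.5.** *Let $g$ be continuous and piecewise affine, and let $D_n$ be the Kolmogorov distance between the empirical design law and $\mu$. Then*
$$
\big|\|g\|_n-\|g\|_2\big|\le2J(g)D_n. \tag{7}
$$
*If $[0,2]$ is divided into intervals of length $\Delta$, and $m$ of them contain a point where $|g|\ge\gamma$, then*
$$
\|g\|_2^2\ge\frac{\gamma^2\Delta}{20}\Big(m-\frac{10\Delta J(g)}\gamma\Big). \tag{8}
$$

Theorem 3.1 follows from (6) below the budget $A_n^+$ and from a parameter count above it. Theorem 3.2 uses Lemma 4.3(a) for small $\lambda$ and a sawtooth target for large $\lambda$. Theorem 3.6 reduces to a competition between a constant, the target, and an interpolant. Their pairs of cost per block and training loss tend to $(0,\nu+\sigma^2)$, $(1,\sigma^2)$ and $(e^{2/\tau},0)$. A linear penalty can select the middle point when it lies below the segment joining the other two, which happens exactly when $\tau<\tau_*$.

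## 5 Discussion

The loss comes from the power with which the cost enters the objective. With the penalty $n^{-4/5}(\mathfrak V/L)^L$, comparison with $f^\star$ and inequalities (1) and (6) give squared in-sample error $O_P(n^{-4/5})$ on $\mathcal C_{L,w}(L,1)$ at every depth and width. The same argument works for the linear penalty when $L=2$, because $r(a)$ is then concave.

Three questions remain. There is a logarithmic gap when $L\ll\log n$ and $Lw\ll\sqrt n$. For random designs, our lower bounds on prediction error cover wide networks of fixed depth, and elsewhere we bound the in-sample error. Finally, a training algorithm may stop at a local minimizer whose cost lies in the gap of Theorem 3.4, and such a point could be better than every global minimizer.

## A Lookup networks

### A.1 Balancing

Call a block *plain* if $S=0$ and $s(0)=0$, and put $\pi(s)=\sum_k\|v_k\|_1\|u_k\|_1$. Its ridge and anchor terms are each at most $\pi(s)$, so it costs at most $2\pi(s)$. A plain block can copy a coordinate as $\rho(x)-\rho(-x)$. For $\alpha,\alpha'>0$, the block $x\mapsto\alpha s(x/\alpha')$ is plain, and its $\pi$ is $\pi(s)\alpha/\alpha'$.

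Let $F$ be a composition of $d\le L$ plain blocks. Append $L-d$ scalar gains, choose the scales to equalize the $L$ cost bounds, and add $b$ in the last block. This gives
$$
\mathfrak V(\theta F+b)\le L\Big(2^d\theta\prod_{\ell\le d}\pi(s_\ell)\Big)^{1/L}+|b|. \tag{9}
$$

We also use the zigzags on $[0,1]$,
$$
Z_m(x)=\operatorname{dist}(mx,2\mathbb Z)=m\rho(x)+2m\sum_{j=1}^{m-1}(-1)^j\rho(x-j/m).
$$
The map $Z_m$ is a plain block with $m$ atoms and $\pi\le2m^2$. It preserves the uniform law, and $Z_m\circ Z_{m'}=Z_{mm'}$.

### A.2 Proof of Lemma 4.2

Constants here depend on $\eta$ and $q$. Define
$$
\Gamma(x;\vartheta)=\eta^{-1}\big[\rho(x)-\rho(x-\eta\vartheta)-\rho(x-1+\eta\vartheta)+\rho(x-1)\big],\qquad\Gamma(x)=\Gamma(x;1).
$$
The trapezoid $\Gamma$ vanishes off $(0,1)$ and equals one on $[\eta,1-\eta]$. For $\vartheta\in[0,1]$ we have $\Gamma(x;\vartheta)=\min\{\Gamma(x),\vartheta\}$.

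*Addresses.* Put $x=t/2$, $y=Z_N(x)$ and $y'=Z_{Np}(y)$. For integers $0\le i<N$, $0\le j<Np$ and $0\le m<p$, let
$$
E_{ijm}=\{t:\Gamma(Nx-i)=\Gamma(Npy-j)=\Gamma(py'-m)=1\}.
$$
These sets are disjoint, and each lies in an $x$-interval of length $1/k$. Since each of $x,y,y'$ is uniform, their union has measure at least $1-6\eta$.

*Stored values.* Given $\vartheta_{ij}\in[0,1]$, put $g_i=\Gamma(Nx-i)$ and
$$
\Theta=\sum_{j<Np}\Gamma\Big(Npy-j;\ \sum_i\vartheta_{ij}g_i\Big).
$$
The $g_i$ are nonnegative with sum at most one. Hence $0\le\Theta\le1$ everywhere, and $\Theta=\vartheta_{ij}$ on $E_{ijm}$.

*Layout.* The first block outputs $(N^2x,y,g_0,\dots,g_{N-1})$ and has $\pi\le CN^2$. If $p=1$, take $\vartheta_{ij}=z_{ij0}$ and let the second block output $F=\Theta$. It has $\pi\le CN^2$, and (9) finishes this case.

Otherwise use $p$ storage blocks. Each copies $N^2x$ and recomputes $y$ and $g$ from it. Because of the factor $N^2$ in the input, this contributes only $C$ to $\pi$, whereas copying $g$ would contribute order $N$. Each storage block also carries two running sums, for $\Theta/(N^2p)$ and $y'/(N^2p)$. From its inputs $y$ and $g$, it adds the next $N$ trapezoids of $\Theta$ and the next $N$ atoms of $Z_{Np}$. These additions use $5N$ atoms, each contributing at most $C(Np+N)/(N^2p)$ to $\pi$. So every storage block has $\pi\le C$ and at most $10N+6$ atoms.

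*Decoding.* Take $\vartheta_{ij}=3\sum_{\ell=1}^{pq}b_\ell4^{-\ell}$, where $b_{mq+a}$ is the $a$-th binary digit of $z_{ijm}$. The ramp $\chi(x)=2\rho(x-\frac14)-2\rho(x-\frac34)$ takes values in $[0,1]$. On such a number it returns $b_1$, and $x\mapsto4x-3\chi(x)$ deletes that digit.

Decoder block $\ell=mq+a$ copies $py'$, performs one deletion, and outputs both the digit $\chi_\ell$ it has read and $\Gamma(py'-m)$. The following block adds
$$
2^{-a}\rho\big(\chi_\ell+\Gamma(py'-m)-1\big)
$$
to a running sum. After $pq+1$ blocks this sum $F$ equals $z_{ijm}$ on $E_{ijm}$, and $0\le F\le\sum_m\Gamma(py'-m)\le1$ everywhere. The first decoder block undoes the storage scale and has $\pi\le CN^2p^2$. The others have $\pi\le C$. Each has at most $20$ atoms.

All blocks are plain, with width at most $20N$. There are $p+pq+2$ of them, and $\prod_\ell\pi(s_\ell)\le C^pN^4$. Now apply (9). ∎

### A.3 Proof of Lemma 4.3

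(a) Use Lemma 4.2 with $\eta=1/12$, $q=1$, and
$$
N=\min\{\lfloor w/20\rfloor,\lfloor\sqrt M\rfloor\},\qquad p=\min\big\{\max\{1,\lfloor L/K\rfloor\},\ \lfloor\sqrt M/N\rfloor\big\}.
$$
Then $cM\le k\le M$, and $\mathfrak V(\theta F)\le KL(M^2\theta)^{1/L}\le KA_n$.

Let $n_j$ count the design points in $E_j$, let $S_j$ be the sum of their noise variables, and set $z_j=\frac12\mathbf 1\{S_j>0\}$. With $m_j=\mathbb En_j\le n/k$, Hölder's inequality gives
$$
\mathbb E\sqrt{n_j}\ge\frac{m_j^{3/2}}{(\mathbb En_j^2)^{1/2}}\ge\frac{m_j}{\sqrt{1+m_j}}\ge m_j\sqrt{\frac k{2n}} .
$$
Thus $\sum_j(S_j)_+$ has mean at least $c\sqrt{nk}$. By the Efron–Stein inequality its variance is at most $2n$. The points outside $\bigcup_jE_j$ contribute to $n\langle\xi,F\rangle_n$ a term that, given the design and $z$, is centered Gaussian with variance at most $n$. For $k$ above a universal constant, Chebyshev's inequality proves the claim.

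(b) Take $g=H(2F-1)$ with a constant $H$. If $|Y_i|<H$ and $T_i$ is the only design point in some $E_j$, choose $z_j$ so that $|g(T_i)-Y_i|\le2H2^{-q}$. Set the other $z_j$ to zero. Since $|g|\le H$,
$$
\mathbb E\|Y-g\|_n^2\le4H^2(4^{-q}+6\eta+n/k)+4\mathbb E\big[Y_1^2\mathbf 1\{|Y_1|\ge H\}\big].
$$
Choose $H$, then $q$ and $\eta$, then $K_\epsilon$, so that this is at most $\epsilon^2$ and Lemma 4.2 gives the stated cost. Markov's inequality completes the proof. ∎

## B Proof of the upper bounds

### B.1 Proofs of Lemmas 4.4 and 4.5

By scaling, take $\sigma=1$. The empirical mean of $g$ contributes at most $|\langle\xi,1\rangle_n|\,\|g\|_n$ to (5). Subtracting it does not increase $\|g\|_n$ and leaves $\|g\|_\infty\le J(g)$. By homogeneity it suffices to treat functions with $J(g)=1$ and $\|g\|_\infty\le1$.

These have sup-norm entropy at most $C\epsilon^{-1/2}$ (see JGC, Lemma G.2). By Dudley's bound and Gaussian concentration, the supremum of $\sqrt n|\langle\xi,g\rangle_n|$ over $\|g\|_n\le2^{-j}$ exceeds $(C+x)2^{-3j/4}$ with probability at most $\exp(-x^22^{j/2}/2)$. Summing over $j\ge0$ for $x\ge1$ gives (5) with a sub-Gaussian $\zeta$. Young's inequality gives (6).

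For (7), integration by parts gives
$$
\big|\|g\|_n^2-\|g\|_2^2\big|\le D_n\int_0^2|(g^2)'|\,dt\le2D_nJ(g)\|g\|_2 .
$$
For (8), on all but $10\Delta J(g)/\gamma$ of the intervals, $g$ is within $\gamma/10$ of its chord. The root mean square of an affine function on an interval is at least half its maximum modulus. So on each such interval where $|g|$ reaches $\gamma$, the root mean square of $g$ is at least $0.35\gamma$. Each interval has measure $\Delta/2$. ∎

### B.2 A parameter count

We claim that $\{g-g(0):\mathfrak V(g)\le a\}$ has a $1/n$-net in the sup norm with log-cardinality at most
$$
CLw^2\log\big(Lwn(1+(a/L)^L)\big). \tag{10}
$$
Let $g_\ell$ be the output of the first $\ell$ blocks of an optimal representation, and put $P_\ell=a_1\cdots a_\ell$. If $P_L=0$, then $g$ is constant. Otherwise set
$$
\tilde s_\ell(x)=\big[s_\ell(g_{\ell-1}(0)+P_{\ell-1}x)-g_\ell(0)\big]/P_\ell .
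$$
Then $g-g(0)=P_L\,\tilde s_L\circ\dots\circ\tilde s_1$, with $P_L\le(a/L)^L$. Each $\tilde s_\ell$ fixes $0$, is $1$-Lipschitz by (2), and has ridge term at most one. In particular, all normalized paths stay in the ball of radius $2$.

Normalize the inner weights to unit length. On the ball of radius $3$ we may truncate the biases to $[-3,3]$, adjusting the constant term. The skip matrix has operator norm at most $2$, so all $O(Lw^2)$ parameters are bounded by $3$. For $\epsilon\le1$, rounding them to mesh $\epsilon/(CLw^2)$ changes each block by at most $\epsilon/L$ on that ball. By induction it changes the composition by at most $\epsilon$. Taking $\epsilon^{-1}=2n(1+(a/L)^L)$ and rounding $P_L$ to mesh $1/(6n)$ proves (10).

### B.3 Proof of Theorem 3.1

Condition on the design. For $a\ge A$ let
$$
Q_a=\sup\big\{2\langle\xi,h\rangle_n-\tfrac12\|h\|_n^2:\ h=\theta(g-f^\star),\ \mathfrak V(g)\le a,\ 0\le\theta\le1\big\}.
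$$
Since $r(a)\ge1/n$, (1) and (6) give $\mathbb EQ_a\le Cr(a)$. The constrained estimator has squared error at most $2Q_A$, which proves the last assertion of the theorem.

We next show that
$$
\mathbb EQ_a\le C_0\lambda_n^+a\qquad(a\ge A). \tag{11}
$$
For $a\le A_n^+$ this follows from (3). Let $a>A_n^+$. If $M^+=n$, use $Q_a\le2\|\xi\|_n^2$.

If $M^+<n$, then $Lw\le n$. Each $h$ above is within $1/n$ of the span of $1$ and $\phi-f^\star$, for some $\phi$ in the net (10). Let $\Pi_\phi$ be the orthogonal projection of $\mathbb R^n$ onto that span. Then
$$
nQ_a\le2\max_\phi\|\Pi_\phi\xi\|_2^2+4\|\xi\|_n .
$$
The maximum is over chi-squared variables with at most two degrees of freedom, so $n\mathbb EQ_a$ is at most a constant times (10). Since $(a/L)^L\le n^2(a/A_n^+)^L$, we get $n\mathbb EQ_a\le CM^+(1+\log(a/A_n^+))$. This proves (11).

Optimizing over $\theta$ shows that the supremum may be restricted to $\|h\|_n^2\le2Q_a$. Hence $\sqrt{Q_a}$ is a $\sqrt{8/n}$-Lipschitz function of $\xi$, and
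$$
\Pr(Q_a\ge2\mathbb EQ_a+32x/n)\le e^{-x}.
$$
Also $n\lambda_n^+A\ge1$, by (3) if $A\le A_n^+$ and directly otherwise. Therefore $W=\sum_{j\ge0}(Q_{2^jA}-3C_0\lambda_n^+2^jA)_+$ satisfies $\mathbb EW\le C/n$.

Take $C_1=12C_0$ and $\hat f\in\mathcal P_\lambda$. Let $j\ge0$ be least with $\mathfrak V(\hat f)\le2^jA$, so that $2^jA\le A+2\mathfrak V(\hat f)$. Comparing $\hat f$ with $f^\star$ gives
$$
\tfrac12\|\hat f-f^\star\|_n^2+\lambda\mathfrak V(\hat f)\le\lambda A+Q_{2^jA}\le\tfrac54\lambda A+\tfrac12\lambda\mathfrak V(\hat f)+W .
$$
Rearrange and take expectations. ∎

## C Proof of the lower bound

### C.1 Proof of Theorem 3.2

Put $R=\lambda_nA$. By (3) and the hypothesis, $r(A)\le R\le\kappa^2$. This forces $\kappa^2\ge1/n$, and so
$$
1/n\le r(A)\le R\le M/n .
$$
Let $\epsilon$ be a small universal constant, chosen last. The constants $c,C$ in the argument do not depend on it.

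*The target.* Put $\alpha=\sqrt{\epsilon R}$. Let $k\ge1$ be the least power of two with $\alpha k^2\ge\epsilon^{L/2}\kappa$, and take
$$
f^\star(t)=\alpha Z_{2k}(t/2),
$$
a sawtooth with $k$ teeth of height $\alpha\le1$. If $k=1$, then (9) gives $\mathfrak V(f^\star)\le L(16\alpha)^{1/L}\le A$, since $\alpha\le\sqrt\epsilon\,\kappa$.

If $k>1$, then $\alpha k^2\le4\epsilon^{L/2}\kappa$. Because $\kappa/\sqrt R=M^2(A/A_n)^{L-1/2}\le M^2$, it follows that $k\le2\sqrt\epsilon M$. For $w\ge72$ we get $2k\le L^2w^2\le(w/2)^L$. Thus $2k$ is a product of $L$ powers of two, each at most $w$. Composing the corresponding zigzags and using (9),
$$
\mathfrak V(f^\star)\le L(4^{L+1}\alpha k^2)^{1/L}\le A .
$$

*Any good fit oscillates.* In each tooth mark the first, the central, and the last eighth. Call the tooth *full* if each of these windows contains at least $n/(16k)$ design points. By Chebyshev's and Markov's inequalities, at least half the teeth are full with probability at least $1-192k/n\ge0.9$.

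Suppose this holds and $\|g-f^\star\|_n\le\alpha/64$. If $|g-f^\star|>\alpha/8$ at every design point of some window of a full tooth, that tooth contributes more than $\alpha^2/(1024k)$ to the squared error. There are at most $k/4$ such teeth. On each other full tooth, $g$ rises and then falls by at least $3\alpha/8$ within an interval of length $2/k$. Hence
$$
\|g-f^\star\|_n\le\alpha/64\quad\Longrightarrow\quad J(g)\ge\tfrac3{32}\alpha k^2\ge\tfrac3{32}\epsilon^{L/2}\kappa. \tag{12}
$$

With probability at least $1/2$, we have (12), the conclusion of Lemma 4.3(a), and $\zeta\le C$. On this event we show that $\|\hat f-f^\star\|_n>\alpha/64$ for every $\lambda$ and every $\hat f\in\mathcal P_\lambda$.

*Small penalties.* We may assume $c_1\le1$. Let $\theta=\frac{c_1}2\sqrt{M/n}$, so that $\alpha\le\theta/2$ for small $\epsilon$. With $F$ from Lemma 4.3(a),
$$
G_\lambda(\theta F)\ge2\theta(2\theta-\alpha)-\theta^2-C\lambda A_n\ge\theta^2
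$$
whenever $\lambda\le c_2\lambda_n$, for a universal $c_2>0$. By (4), $\|\hat f\|_n\ge\theta$. The error is therefore at least $\theta-\alpha\ge\alpha$.

*Large penalties.* Let $\lambda>c_2\lambda_n$, and suppose that $\|\hat f-f^\star\|_n\le\alpha/64$. Then $\|\hat f\|_n\le2\alpha$, so (4) gives $a'\le4\alpha^2/\lambda\le C\epsilon A$. Write $a_L=xA$. By (1) and the arithmetic–geometric mean inequality,
$$
J(\hat f)\le2a_L\Big(\frac{a'}{L-1}\Big)^{L-1}\le x\kappa(C\epsilon)^{L-1}\le x\kappa. \tag{13}
$$
To bound $x$, use the first identity in (4), then (5) and $\kappa^{1/4}n^{-1/2}=r(A)^{5/8}\le R^{5/8}$:
$$
c_2Rx\le\lambda a_L\le\alpha^2+2\langle\xi,\hat f\rangle_n\le CR(1+x^{1/4}).
$$
Thus $x\le C$. Now (12) and (13) give $\epsilon^{L/2}\le C(C\epsilon)^{L-1}$. Since $L-1-L/2\ge L/6$, this fails for a sufficiently small universal $\epsilon$. ∎

### C.2 Proof of Corollary 3.3

For (a), $M=M^+=n$ and $A_n\ge L$. For (b), $M^+\le2M$ and $A_n\asymp L$. Apply Theorem 3.2 at $A=\min\{L,A_n\}$ and use that the classes are nested. For (c), $M\asymp w^2$, $A_n\ge L$, and $M^+\le M(1+\log n)$.

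For (d), Theorem 3.1 gives $\mathfrak P_n(L)\le C(M^+/n)^{1/6}n^{-2/L}$. Suppose the minimum in (d) is at most $\epsilon<1$. Then either $L\le\epsilon\log n$, or $M^+/n\le\epsilon^2(1+1/\epsilon)$. In both cases the bound tends to zero with $\epsilon$. Conversely, if the minimum is at least $\epsilon$ along a subsequence, Theorem 3.2 gives $\mathfrak P_n(L)\ge c\epsilon^2e^{-2/\epsilon}$ for large $n$ in that subsequence. ∎

## D Fixed depth

### D.1 Proof of Theorem 3.4

Write $h=\hat f-f^\star$ and $\hat A=\mathfrak V(\hat f)$, and let
$$
U=\|\xi\|_n^2-\|Y-\hat f\|_n^2=2\langle\xi,h\rangle_n-\|h\|_n^2 .
$$
With probability as close to one as we wish, the following hold: $\zeta\le C$; $D_n\le Cn^{-1/2}$; $\|\xi\|_n^2\ge3/4$; $n^{-1}\sum_i\xi_i^4\le4$; and, by Lemma 4.3(b) with $p=1$, some $g$ has training loss at most $1/4$ and cost at most $Cn^{2/L}$. By (1) and (6),
$$
U\le C\big(\max\{\hat A,A\}\,n^{-2/L}\big)^{2L/5}. \tag{14}
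$$

If $\lambda<cn^{-2/L}$ with $c$ small, comparison with $g$ gives $\|Y-\hat f\|_n^2\le1/2$, so $U\ge1/4$. If $\lambda\ge cn^{-2/L}$ and $\hat A>2A$, comparison with $f^\star$ gives $U\ge\lambda(\hat A-A)\ge\frac c2\hat An^{-2/L}$. Since $2L/5>1$, (14) then bounds $\hat An^{-2/L}$ from below, and hence $U$ as well. So whenever (i) fails, $U\ge c$, and (14) gives $\hat A\ge cn^{2/L}$.

It remains to bound $\|h\|_2$ when $U\ge c$. The linear interpolant of the data has the form
$$
g_{\rm int}(t)=b+\sum_{i\le n}c_i\rho(t-T_i),\qquad\sum_i|c_i|=O_P(n^2\log^{3/2}n). \tag{15}
$$
To see this, note that $\max_i|Y_i|=O_P(\sqrt{\log n})$ and that each design spacing has density at most $n/2$. With probability tending to one all spacings exceed $n^{-3}$, and on that event the sum of their reciprocals has expectation $O(n^2\log n)$.

Since $g_{\rm int}$ has zero training loss, $\hat A\le\mathfrak V(g_{\rm int})$ for every $\lambda$. By (9) and (1), $J(h)\le n^2\log^2n$ with probability tending to one.

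Next, $2\xi_ih(T_i)-h(T_i)^2$ is at most $\xi_i^2$ and also at most $2|\xi_i||h(T_i)|$. By Cauchy–Schwarz, $U\ge c$ therefore forces $|h(T_i)|\ge\gamma$ for at least $cn$ indices, with a constant $\gamma>0$. Divide $[0,2]$ into intervals of length $\Delta\asymp1/(n\log^4n)$. With probability tending to one, none contains more than $\log n$ design points. Thus (8) applies with $m\ge cn/\log n$, while $\Delta J(h)\le Cn/\log^2n$. It gives $\|h\|_2^2\ge c(\log n)^{-5}$. ∎

### D.2 Proof of Corollary 3.5

When $\hat A$ is bounded, (1) and (7) give $\|h\|_2=\|h\|_n+O_P(n^{-1/2})$. Theorem 3.1 and Markov's inequality bound both $\hat A$ and $\|h\|_n$, which proves the upper bound in (a). For the lower bound, take the target of Theorem 3.2. Use the comparison of norms in case (i) of Theorem 3.4, and the stated bound in case (ii).

For (b), it suffices to consider case (i) with $\|h\|_n\le\|f^\star\|_n/2$. By (2), $\|\hat f\|_\infty\le Ca_L$, so $a_L\ge c_{f^\star}$. Then (4) and (5) give
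$$
c_{f^\star}n^{-2/L}\le\lambda a_L=2\langle\xi-h,\hat f\rangle_n\le C(n^{-1/2}+\|h\|_n).
$$
For $L\ge5$ the term $n^{-1/2}$ is negligible, here and in the comparison of norms.

For $f^\star(t)=t/2$, scalar gains give $\mathfrak V(f^\star)\le L2^{-1/L}$. Comparing empirical standard deviations gives $\operatorname{Lip}(\hat f)\ge\frac12-C\|h\|_n$. By (1), $\mathfrak V(f^\star)-\hat A\le C\|h\|_n$. For the tuning of Theorem 3.1, $\hat A=O_P(1)$, so comparison with $f^\star$ and (6) yield
$$
\tfrac12\|h\|_n^2\le O_P(n^{-4/5})+Cn^{-2/L}\|h\|_n .
$$
Hence the squared error is $O_P(n^{-4/L})$ in both norms. ∎

## E The critical depth

### E.1 Proof of Theorem 3.6

Put $\beta=e^{2/\tau}$, $\Lambda=\lambda L$, $a(g)=\mathfrak V(g)/L$ and $\mathcal L(g)=\|Y-g\|_n^2$. The objective is $\mathcal L+\Lambda a$, and $\tau<\tau_*$ is equivalent to $(\beta-1)\nu>\sigma^2$. All $o(1)$ terms below are in probability and uniform in $g$. Choose splines $f_n\to f^\star$ uniformly, each a constant plus at most $\log n$ atoms whose absolute slopes sum to at most $\log n$.

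*Three competitors.* The constant $g_0=\int f^\star d\mu$ has $a=o(1)$ and $\mathcal L=\nu+\sigma^2+o(1)$.

If $\tau<\infty$, then $w\ge\log n$ eventually. By (9), $g_1=f_n$ has $a\le1+o(1)$ and $\mathcal L=\sigma^2+o(1)$.

For the third competitor, apply Lemma 4.3(b) with $N=\min\{\lfloor w/20\rfloor,\lceil\sqrt n\rceil\}$ and $p=\lceil\sqrt{K_\epsilon n}/N\rceil$. For fixed $\epsilon$ we have $p=o(L)$. Letting $\epsilon\to0$ slowly gives $g_2$ with $a\le\beta+o(1)$ and $\mathcal L=o(1)$.

*Two obstructions.* Fix a small $\delta>0$.

(I) If $a(g)\le1-\delta$, then (1) gives $\max g-\min g\le J(g)\to0$. Hence $\mathcal L(g)\ge\nu+\sigma^2-o(1)$.

(II) If $\tau<\infty$ and $a(g)\le\beta-\delta$, then (1) gives $J(g)=o(n^2)$. Applying (6) to $g-f_n$ yields $\mathcal L(g)\ge\sigma^2+\frac14\|g-f^\star\|_n^2-o(1)$.

*Part (a).* Fix $\Lambda$ with $\sigma^2/(\beta-1)<\Lambda<\nu$. By comparison with $g_1$, every minimizer has objective at most $\sigma^2+\Lambda+o(1)$. For small $\delta$ this excludes $a(\hat f)>\beta-\delta$, and by (I) it excludes $a(\hat f)\le1-\delta$. Then (II) gives
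$$
\tfrac14\|\hat f-f^\star\|_n^2+\Lambda(a(\hat f)-1)\le o(1).
$$
Since $\delta$ is arbitrary, $\|\hat f-f^\star\|_n\to0$ and $a(\hat f)\to1$. By (1), $J(\hat f)\le n^{o(1)}$. Applying (7) to $\hat f-f_n$ gives convergence in $L^2(\mu)$.

*Part (b).* Take any $\lambda$ and any minimizer. If $a(\hat f)\le1-\delta$, its oscillation tends to zero by (I). Otherwise, comparison with the zero function bounds $\Lambda$ by a constant $C$ depending on $f^\star$ and $\sigma$.

Average the objectives of $g_0$ and $g_2$ with weights $1-1/\beta$ and $1/\beta$. This shows that the minimum is at most
$$
(1-1/\beta)(\nu+\sigma^2)+\Lambda+o(1)=\sigma^2+\Lambda-\frac{\sigma^2-(\beta-1)\nu}\beta+o(1).
$$
If $1-\delta<a(\hat f)\le\beta-\delta$, then (II) makes the objective at least $\sigma^2+\Lambda-C\delta-o(1)$. This is impossible for small $\delta$. So $a(\hat f)>\beta-\delta$, and comparison with $g_2$ gives $\mathcal L(\hat f)\le C\delta+o(1)$. This proves the first limit.

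It follows that every minimizer has squared error at least $\min\{\nu,\sigma^2\}-o(1)$. Both values occur. If $\Lambda\to0$, comparison with $g_2$ gives $\mathcal L(\hat f)\to0$, and the squared error tends to $\sigma^2$. If $\Lambda>\nu+\sigma^2$ is fixed, comparison with $g_0$ and (I) make $\hat f$ asymptotically constant, with training loss $\nu+\sigma^2+o(1)$. The constant must then tend to $g_0$, and the squared error tends to $\nu$. ∎

### E.2 Proof of Corollary 3.7

The preceding proof uses only the three competitors, the bound (1), Lemma 4.4, inequality (7), and convergence of empirical moments.

(a) On the regular design, with probability tending to one, the linear interpolant is a single block of cost at most $Cn^2$. Scaling it and appending gains gives a competitor $g_2$ with zero training loss and $\mathfrak V(g_2)\le L(Cn^2)^{1/L}$. The rest of the proof is unchanged.

Moreover, every minimizer has cost at most $\mathfrak V(g_2)$, so $J(\hat f)\le2Cn^2$. If $\|Y-\hat f\|_n=o(1)$, then $|\hat f-f_n|\ge\sigma/2$ at $n/2$ or more design points. Inequality (8), with $\Delta=c/n$ and $c$ small, then bounds $\|\hat f-f_n\|_2$ from below by a constant. An asymptotically constant minimizer has squared prediction error at least $\nu-o(1)$.

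(b) Let $\Omega(g)$ be the least value of $\sum_\ell\|W_\ell\|_F^2$ over networks computing $g$. We have $J(\rho\circ u)\le J(u)$ for scalar paths $u$ (JGC, Lemma F.1). A matrix $W$ multiplies the Euclidean norm of the vector of coordinate variations by at most $\|W\|_F$. Therefore
$$
J(g)\le2\prod_\ell\|W_\ell\|_F,\qquad\text{and so}\qquad J(g)\le2(\Omega(g)/L)^{L/2}.
$$
Conversely, $b+\sum_{i\le w}c_i\rho(t-t_i)$ can be computed with weights $\sqrt{|c_i|}$ in the first layer and $\pm\sqrt{|c_i|}$ in the second, followed by single neurons that a bias keeps active. Balancing the layers gives $\Omega\le L(\sum_i|c_i|)^{2/L}$. Apply this to $g_0$, to $f_n$, and to the interpolant (15). The competitors and both obstructions then hold for $a=\Omega/L$ with $\beta=e^{4/\tau}$, which doubles the critical ratio. ∎
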